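# A Mumford–Shah limit of the ℓ₀ balanced approach with first-order wavelet frames

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we identify the continuum limit of the $\ell_0$ regularized balanced model for image restoration. We consider periodic images in dimension $d\ge2$ and any fixed, finitely supported, undecimated tight frame that is *first-order*, meaning that its high-pass filters jointly annihilate only the constants. This includes the B-spline framelets of every order with any fixed number of levels. The low-pass band is not penalized. If the sparsity and balance weights scale like $h^{-1}$ and $h^{-2}$ in the pixel size $h$, the model Γ-converges to an anisotropic Mumford–Shah functional. The balance term becomes the Dirichlet integral, and the $\ell_0$ term becomes the edge energy. When a Tikhonov term is included and the data converge, global minimizers converge along subsequences, and their high-pass supports converge as measures to the edge set of the limit. We also prove that the balanced model removes Gaussian noise from piecewise Lipschitz $n\times n$ images with mean squared error $O(n^{-1}\log n)$. With the same frame, the analysis and synthesis models lose a power of $n$ in the worst case, whatever the sparsity parameter.

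*Keywords:* Wavelet frame; $\ell_0$ regularization; balanced approach; Mumford–Shah functional; Γ-convergence; denoising.

## 1. Introduction

In image restoration one estimates an image $u$ from data $b=Au+\epsilon$, where $A$ is linear and $\epsilon$ is noise. Two widely used priors are that $u$ has sparse wavelet frame coefficients and that $u$ is smooth outside a short edge set. We show that a standard model built on the first prior becomes, at high resolution, the standard model built on the second.

### 1.1. Image restoration by the ℓ₀ balanced approach

Let $W$ be a tight frame transform, so that $W^\top W=I$. The balanced approach originates in [13, 8]. Bao, Dong, Hou, Shen, Zhang and Zhang [3] studied its $\ell_0$ version

$$\min_x\ \|\boldsymbol\lambda\cdot x\|_0+\frac\kappa2\|(I-WW^\top)x\|^2+\frac12\|AW^\top x-b\|^2+\frac t2\|x\|^2. \tag{1}$$

The first term is a weighted count of the nonzero high-pass coefficients, and the restored image is $W^\top x$. The choices $\kappa=0$ and $\kappa=\infty$ give the synthesis model and the analysis model; for the latter see [23]. It is proved in [3] that extrapolated hard thresholding converges to a local minimizer of (1). The experiments there show sharper edges than $\ell_1$ models produce.

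### 1.2. Motivations

These results do not say which images (1) favors, what $\kappa$ measures, or whether an intermediate $\kappa$ can be provably better than both extremes. The natural object of comparison is the Mumford–Shah regularizer [21],

$$\alpha\,\mathcal H^{d-1}(J_u)+\frac\beta2\int|\nabla u|^2, \tag{2}$$

where $J_u$ is the jump set of $u$.

For $\ell_1$ models, continuum limits of total variation type were established in [9, 17]. Three works approach (2) through frame models designed for that purpose. In the asymptotic analysis of [10] the jump set is prescribed, and in [14] it is replaced by an auxiliary edge variable. In [16] the coefficients are pooled over growing neighborhoods and truncated. The limit there has the bulk term $\int|\nabla u|$ and is taken with respect to the $BV$ norm. A relation between thresholding algorithms and discrete free-discontinuity problems appears in [19]. To our knowledge, no continuum limit of (1) with finite $\kappa$ has been published.

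The closest results concern lattice energies. Chambolle [11, 12] found the limit of the weak membrane model [5] and of its variants with two-point differences. The theories in [2, 7] cover multi-body and nonlocal interactions. They assume that the energy does not increase when differences of gray values are contracted. This fails for frame coefficients: truncating a ramp creates nonzero second differences.

This failure matters for the value of the limit. In (1), a small coefficient can be set to zero almost for free. An ill-conditioned pattern of small coefficients could therefore make an edge cheaper than any exactly sparse representation allows. The usual way to exclude such an interaction of bulk and surface energy is to round the image to finitely many values by the coarea formula, as in [6]. Rounding destroys the linear relations that make frame coefficients vanish.

### 1.3. Our contributions

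All results are for periodic images and a fixed first-order frame, as defined in Section 2.1.

- We determine the Γ-limit of the regularizer in (1) for all limiting values of the rescaled weights (Theorem 3.6). In the critical scaling it is an anisotropic form of (2). The bulk term depends only on the low-pass filter. The edge density is the least weighted number of nonzero coefficients needed by an exact edge, and it is independent of the balance weight and the jump height.
- For $t>0$ and convergent data, global minimizers converge strongly along subsequences. In the critical scaling their supports converge to the edges, and their rescaled balance residuals converge to a linear image of the gradient (Theorem 3.12).
- We compute the edge density for several standard frames (Proposition 4.1). For two-dimensional denoising of piecewise Lipschitz images with $t=0$, we prove that the balanced model has a better worst-case rate than both extremes (Theorem 4.2).

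The main new step is an inequality for level sets on boxes of a *fixed* size (Lemma 3.9). Such a box has only finitely many zero patterns, so nearly vanishing coefficients can be made to vanish by a controlled perturbation. The resulting error is absolutely continuous in the limit and hence does not affect the edges.

### 1.4. Organization

Section 2 defines the discrete model and its limit. Section 3 contains the convergence analysis. Section 4 treats particular frames and denoising, and Section 5 concludes.

## 2. The ℓ₀ balanced model and its limit

### 2.1. Model and assumptions

Let $d\ge2$, and let $a_0,\dots,a_r$ be finitely supported real filters on $\mathbb Z^d$. Write $a*v=(a_1*v,\dots,a_r*v)$ for the high-pass coefficients of $v$. Our standing **assumptions** are:

- **(A1)** $\sum_{j=0}^r|\hat a_j(\xi)|^2=1$ for all $\xi$, and $\hat a_0(0)=1$.
- **(A2)** Every $v:\mathbb Z^d\to\mathbb R$ with $a*v=0$ is constant.

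We call such a frame *first-order*.

**Remark 1.** The high-pass filters of the tensor-product B-spline framelet of order $m$ [22] span all sequences of sum zero on a cube of $(m+1)^d$ points. Hence (A2) holds. An undecimated transform with $L$ levels is again a filter bank satisfying (A1), and it inherits (A2) from its first level.

Partition the channels $\{1,\dots,r\}$ into groups $G$ with weights $\lambda_G>0$. For $y\in\mathbb R^r$ set

$$|y|_0=\sum_G\lambda_G\mathbf 1\{y_G\neq0\}.$$

Singleton groups give the weighted $\ell_0$ norm, and larger groups give its group-sparse versions.

Let $h=1/n$ and $\mathbb T=\mathbb R^d/\mathbb Z^d$. We identify an array on $\mathbb Z^d/n\mathbb Z^d$ with a periodic sequence, and also with a function on $\mathbb T$ that is constant on the cells $h(i+[0,1)^d)$. From now on $\|\cdot\|$ is the $L^2(\mathbb T)$ norm. Put $Wv=(a_0*v,a*v)$ and split coefficient arrays accordingly as $x=(x^{\rm lo},x^{\rm hi})$. Define

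$$S_n(y)=h^{d-1}\sum_{i\in\mathbb Z^d/n\mathbb Z^d}|y[i]|_0,\qquad R_n(x)=\alpha_nS_n(x^{\rm hi})+\frac{\beta_n}{2h^2}\|(I-WW^\top)x\|^2. \tag{3}$$

Here $\alpha_n\in(0,\infty)$, $\beta_n\in[0,\infty]$, and $\infty\cdot0=0$. Divided by $h^d$, this is the regularizer of (1) with weights $\alpha_n\lambda_G/h$ and $\kappa=\beta_n/h^2$. We assume that $\alpha_n\to\alpha$ and $\beta_n\to\beta$ in $[0,\infty]$.

### 2.2. The limit model

For $v:\mathbb Z^d\to\mathbb R$, call a site $i$ *active* if $(a*v)[i]\ne0$. For $U\subset\mathbb R^d$ put

$$N(v,U)=\sum_{i\in U\cap\mathbb Z^d}|(a*v)[i]|_0.$$

For each unit vector $\nu$, fix an open unit cube $Q_\nu=Q_{-\nu}$ centered at $0$ with a face normal to $\nu$. Let $\chi_\nu[i]=\mathbf 1\{i\cdot\nu>0\}$. A sequence $(T_k,v_k)$ is *admissible for* $\nu$ if $T_k\to\infty$ and $v_k\ne\chi_\nu$ at only $o(T_k^d)$ lattice points of $T_kQ_\nu$. The *edge cost* is

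$$\varphi(\nu)=\inf\Big\{\liminf_{k\to\infty}T_k^{1-d}N(v_k,T_kQ_\nu):\ (T_k,v_k)\text{ admissible for }\nu\Big\}, \tag{4}$$

extended to $\mathbb R^d$ by positive homogeneity. Define the $r\times d$ matrix $M$ by

$$M_{jk}=-\sum_{m\in\mathbb Z^d}m_k\,a_j[m].$$

By (A1), $1-|\hat a_0(\xi)|^2=|M\xi|^2+O(|\xi|^3)$. Thus $M^\top M$ depends only on $a_0$.

Let $\mathcal G$ be the set of $u\in L^2(\mathbb T)\cap GSBV(\mathbb T)$ with $\nabla u\in L^2$ and $\mathcal H^{d-1}(J_u)<\infty$. Here $GSBV$ means that all truncations are special functions of bounded variation, and $\nabla u$ is the approximate gradient [1, Chapter 4]. We orient the normal $\nu_u$ of $J_u$ so that the traces satisfy $u^-<u^+$. If $\alpha,\beta>0$, set

$$R(u)=\alpha\int_{J_u}\varphi(\nu_u)\,d\mathcal H^{d-1}+\frac\beta2\int_{\mathbb T}|M\nabla u|^2\quad(u\in\mathcal G), \tag{5}$$

and $R(u)=\infty$ otherwise. If $\alpha=0$ or $\beta=0$, set $R\equiv0$ on $L^2(\mathbb T)$.

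**Remark 2.** For finite positive $\alpha,\beta$, (5) is an anisotropic Mumford–Shah functional. Taking $\beta=\infty$ gives a Potts functional on piecewise constant images, and taking $\alpha=\infty$ gives a Dirichlet integral on $H^1$. The synthesis model has $\beta=0$, so its regularizer disappears in the limit.

## 3. Convergence analysis

### 3.1. Preliminaries

We use three known results.

**Lemma 3.1** ([1, Theorem 4.36]). *Let $u_k\in SBV(\mathbb T)$, with $\|u_k\|+\|\nabla u_k\|+\mathcal H^{d-1}(J_{u_k})$ bounded. Then a subsequence converges in $L^1$ to some $u\in\mathcal G$, and along it $\nabla u_k\rightharpoonup\nabla u$ in $L^2$.*

**Lemma 3.2** ([1, Theorems 4.17 and 4.19]). *Let $(P_k^l)_{l\ge1}$ be partitions of an open cube, ordered by decreasing volume, whose total perimeters are bounded in $k$. Along a subsequence, $P_k^l\to P^l$ in measure for every $l$, where $(P^l)$ is a partition of the cube with finite total perimeter. Moreover, $\mathcal H^{d-1}$-almost every point of the cube is a point of density one of some $P^l$, or lies in the reduced boundaries of two different sets $P^l,P^{l'}$.*

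A *polyhedral set* is a finite union of compact convex polytopes of dimension at most $d-1$. We call $u$ *piecewise smooth with edge set* $\Sigma$ if $\Sigma$ is polyhedral and $u$ is $C^2$ outside $\Sigma$, with $u,\nabla u,\nabla^2u$ bounded.

**Lemma 3.3** ([15, Theorem 3.1]). *Let $\phi$ be a norm and $u\in\mathcal G$. There are piecewise smooth $u_k$ on $\mathbb T$, with edge sets $\Sigma_k$, such that $u_k\to u$ and $\nabla u_k\to\nabla u$ in $L^2$, and*

$$\limsup_k\int_{\Sigma_k}\phi(\nu)\,d\mathcal H^{d-1}\le\int_{J_u}\phi(\nu_u)\,d\mathcal H^{d-1}.$$

*Proof.* We only need to pass from a Lipschitz domain to the torus. By truncation and translation, assume that $u$ is bounded and $\mathcal H^{d-1}(J_u\cap\partial(0,1)^d)=0$. The cited theorem gives uniformly bounded approximations $w_k$ of the periodic extension of $u$ on $(-1,2)^d$. They have the stated properties, with the surface inequality holding on each cube $[-\delta,1+\delta]^d$, $0<\delta<1$.

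Choose $\psi\in C_c^\infty((-\delta,1+\delta)^d)$ whose integer translates sum to one, and put $u_k=\sum_{m\in\mathbb Z^d}(\psi w_k)(\cdot+m)$. Then $u_k\to u$ and $\nabla u_k\to\nabla u$ in $L^2$. The upper limit of the surface energies is at most the surface energy of $u$ in $[-\delta,1+\delta]^d$. Let $\delta\to0$ and take a diagonal sequence. □

Write $\Delta_kv[i]=v[i+e_k]-v[i]$.

**Lemma 3.4.** *There are finitely supported filters $c_{kj},c'_{jk}$, for $1\le j\le r$ and $1\le k\le d$, such that for every $v$,*

$$\Delta_kv=\sum_jc_{kj}*a_j*v,\qquad a_j*v=\sum_kc'_{jk}*\Delta_kv,\qquad\sum_mc'_{jk}[m]=M_{jk}. \tag{6}$$

*Moreover, $1-|\hat a_0(\xi)|^2\ge c|\xi|^2$ on $[-\pi,\pi]^d$ for some $c>0$. In particular $M$ is injective.*

*Proof.* Suppose the filter of $\Delta_k$ is not in the span of the translates of $a_1,\dots,a_r$. Then some linear functional on finitely supported sequences vanishes on this span but not on that filter. Every linear functional has the form $f\mapsto(f*v)[0]$. Thus $a*v=0$ and $\Delta_kv[0]\neq0$, contrary to (A2). This proves the first identity.

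By (A1), each high-pass filter has sum zero. Telescoping the differences in $(a_j*v)[i]=\sum_ma_j[m](v[i-m]-v[i])$ gives the second identity, and $v[i]=i_k$ gives the third. The Fourier transform of the first identity gives $\sum_k\sin^2(\xi_k/2)\le C\sum_{j\ge1}|\hat a_j(\xi)|^2$, which proves the last assertion. □

Fix $\rho\ge\sqrt d$ so that all the filters $a_j,c_{kj},c'_{jk}$ are supported in the ball of radius $\rho$. The *stencil* of a site consists of the lattice points within distance $\rho$ of it. By (6),

$$\Delta_kv[i]\ne0\quad\Longrightarrow\quad\text{the stencil of }i\text{ contains an active site}. \tag{7}$$

Unless stated otherwise, positive constants $c,C$ depend only on $d$, the filters and the weights $\lambda_G$.

**Lemma 3.5.** *Let $(T_k,v_k)$ be admissible for $\nu$, and let $e\in\mathbb Z^d$ with $e\cdot\nu\neq0$. At least $(|e\cdot\nu|-o(1))T_k^{d-1}$ of the chains $i+\mathbb Ze$ contain two points whose $2\rho$-neighborhoods lie in $T_kQ_\nu$, with $v_k\equiv0$ on one neighborhood and $v_k\equiv1$ on the other.*

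*Proof.* Each chain has exactly one point in the slab $0<z\cdot\nu\le|e\cdot\nu|$. These points have density $|e\cdot\nu|$ per unit area. If this point lies in $(1-\varepsilon)T_kQ_\nu$, then each half of the cube contains the neighborhoods of at least $c_{\varepsilon,e}T_k$ points of the chain, for large $k$. Only $o(T_k^d)$ such neighborhoods contain a point where $v_k\neq\chi_\nu$. Hence only $o(T_k^{d-1})$ of these chains fail. Let $\varepsilon\to0$. □

### 3.2. Γ-convergence

We first state the main result.

**Theorem 3.6.** *Assume (A1) and (A2). Then $\varphi$ is a norm. If $\alpha_n\to\alpha$ and $\beta_n\to\beta$ in $[0,\infty]$, the following hold for every $u\in L^2(\mathbb T)$.*

1. *If $W^\top x_n\rightharpoonup u$ weakly in $L^2$, then $\liminf_nR_n(x_n)\ge R(u)$.*
2. *There are $x_n$ with $\|W^\top x_n-u\|+\|(I-WW^\top)x_n\|\to0$ and $\limsup_nR_n(x_n)\le R(u)$.*

The proof needs five lemmas. The first two adapt standard tiling and zigzag constructions.

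**Lemma 3.7.** *For every unit vector $\nu$ and $\varepsilon>0$ there is $\omega\ge\rho$ with the following property. For every half-space $\Pi^+=\{z\cdot\nu>s\}$, with boundary $\Pi$, there is $w:\mathbb Z^d\to[-\omega,\omega]$ which equals $\mathbf 1_{\Pi^+}$ at distance greater than $\omega$ from $\Pi$ and satisfies*

$$N(w,U)\le(\varphi(\nu)+\varepsilon)\,\mathcal H^{d-1}\{z\in\Pi:\operatorname{dist}(z,U)\le\omega\}$$

*for every bounded $U$.*

*Proof.* Testing (4) with $\chi_\nu$ gives $\varphi(\nu)\le C$. Write $Q=Q_\nu$ and assume $\varepsilon<1/4$. There are arbitrarily large $T$ and sequences $v$ with $N(v,TQ)\le(\varphi(\nu)+\varepsilon)T^{d-1}$ and with at most $\varepsilon^2T^d$ *bad* points in $TQ$, that is, points where $v\neq\chi_\nu$.

Between $(1-2\varepsilon)TQ$ and $(1-\varepsilon)TQ$ there are at least $c\varepsilon T$ disjoint cubical shells of thickness $5\rho$. One of them contains at most $C\varepsilon T^{d-1}$ bad points. Replace $v$ by $\chi_\nu$ outside the middle surface of that shell. Sites whose stencils lie inside this surface keep their coefficients. Any other active site lies outside $(1-2\varepsilon)TQ$, and is within distance $\rho$ of $\nu^\perp$ or of a bad point of the shell. So now

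$$v=\chi_\nu\text{ outside }(1-\varepsilon)TQ,\qquad N(v,TQ)\le(\varphi(\nu)+C\varepsilon)T^{d-1}.$$

Tile the slab of thickness $T$ around $\Pi$ by cubes $z_l+TQ$ with $z_l\in\Pi$. Choose $m_l\in\mathbb Z^d$ with $|m_l-z_l|\le\sqrt d$. Set $w=v[\cdot-m_l]$ on $m_l+(1-\varepsilon/2)TQ$, and $w=\mathbf 1_{\Pi^+}$ elsewhere.

For large $T$, each stencil either lies in one of these smaller cubes or meets none of the cubes $m_l+(1-\varepsilon)TQ$. In the second case the site can be active only within distance $\rho+\sqrt d$ of $\Pi$, and a tile contains at most $C\varepsilon T^{d-1}$ such sites. Hence each closed tile contributes at most $(\varphi(\nu)+C\varepsilon)T^{d-1}$, and no site outside the slab is active. Take $\omega\ge\sqrt d\,T+\max|v|$ and rename $\varepsilon$. □

**Lemma 3.8.** *The function $\varphi$ is a norm.*

*Proof.* Replacing $v_k$ by $1-v_k$ shows that $\varphi$ is even. Apply Lemma 3.5 with a coordinate vector $e$ such that $|e\cdot\nu|\ge d^{-1/2}$. By (7), each of the resulting chains passes within distance $\rho$ of an active site in the cube. Each site is that close to boundedly many chains, so $\varphi(\nu)\ge c$.

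It remains to prove subadditivity for linearly independent $\xi_1,\xi_2$. Put $\xi=\xi_1+\xi_2$ and $\nu=\xi/|\xi|$. For large $s$ consider the staircase

$$E=\{z:\lfloor z\cdot\xi_1/s\rfloor+\lfloor z\cdot\xi_2/s\rfloor\ge0\}.$$

Its boundary lies within bounded distance of $\nu^\perp$. It consists of strips normal to $\xi_1$ and $\xi_2$, which meet along parallel ridges. Per unit area of $\nu^\perp$, the two kinds of strip have areas $|\xi_1|/|\xi|$ and $|\xi_2|/|\xi|$.

Within distance $\omega$ of each strip, replace $\mathbf 1_E$ by the corresponding sequence of Lemma 3.7, except within distance $\omega'$ of the ridges. Here $\omega'$ is independent of $s$, and so large that the $(\omega+2\rho)$-neighborhoods of different strips meet only in the excluded region. The resulting $v$ is admissible for $\nu$ as $T\to\infty$. The number of sites in $TQ_\nu$ within distance $\omega'+\rho$ of a ridge is $O(T^{d-1}/s)$. Therefore

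$$\varphi(\xi)\le\varphi(\xi_1)+\varphi(\xi_2)+\varepsilon(|\xi_1|+|\xi_2|)+O(1/s).$$

Let $s\to\infty$ and then $\varepsilon\to0$. □

The next lemma is the key to the lower bound. Fix a nonnegative $\eta\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. Put $\eta_K=\eta(\cdot/K)$ and $B=(-3,3)^d$. In integrals against $\nabla\eta_K$, a sequence $v$ stands for the function $z\mapsto v[\lfloor z\rfloor]$.

**Lemma 3.9.** *Let $\varepsilon>0$, and let $p\in\mathbb R^d$ satisfy $|p\cdot\xi|\le\varphi(\xi)$ for all $\xi$. There is a positive integer $K$ such that, for every $v:\mathbb Z^d\to\mathbb R$ and $s\in\mathbb R$,*

$$\int_{\{v>s\}}p\cdot\nabla\eta_K\,dz\le\sum_{i\in KB}\big(\eta_K(i)+\varepsilon\big)\,|(a*v)[i]|_0. \tag{8}$$

*Proof.* Constants here may also depend on $p$ and $\eta$. Suppose that (8) fails for every $K$, with some $v_K$ and $s_K$. Put $B'=(-2,2)^d$ and

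$$E_K=\{z\in B':v_K[\lfloor Kz\rfloor]>s_K\},\qquad\mu_K=K^{1-d}\sum_{i\in KB}|(a*v_K)[i]|_0\,\delta_{i/K}.$$

Let $m_K$ be the mass of $\mu_K$. The failure of (8) reads

$$\int_{E_K}p\cdot\nabla\eta>\int\eta\,d\mu_K+\varepsilon m_K. \tag{9}$$

Partition $B'$ into the sets $P_K^l$ on which $v_K[\lfloor Kz\rfloor]$ takes its different values, ordered by decreasing volume. By (7), for large $K$ their total perimeter in $B'$ is at most $Cm_K$. The same bound then holds for the perimeter of $E_K$. Since $\int\nabla\eta=0$, (9) and the relative isoperimetric inequality give

$$\varepsilon m_K<C\min\{|E_K|,|B'\setminus E_K|\}\le C\min\{1,m_K^{d/(d-1)}\}.$$

Thus $m_K$ is bounded above and bounded away from zero.

Pass to a subsequence along which $\mu_K\to\mu$ weakly* on $\overline B$ and the partitions converge as in Lemma 3.2. We may also assume that, for each $l$, the set $P_K^l$ is eventually contained in $E_K$ or eventually disjoint from it. Then $E_K$ converges in measure to a set $E$ of finite perimeter, which is a union of sets $P^l$. By (9),

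$$\int_Ep\cdot\nabla\eta>\int\eta\,d\mu. \tag{10}$$

We claim that, with $\nu_E$ the inner normal on the reduced boundary $\partial^*E$,

$$\mu\ge\varphi(\nu_E)\,\mathcal H^{d-1}\llcorner(\partial^*E\cap B'). \tag{11}$$

We use the blow-up method of [18]. By Lemma 3.2, almost every $z\in\partial^*E\cap B'$ lies in the reduced boundaries of two sets $P^l\subset E$ and $P^{l'}\subset B'\setminus E$. Their blow-ups at $z$ are the two half-spaces determined by $\nu=\nu_E(z)$. Let $g_K\ne g'_K$ be the values of $v_K$ on $P^l_K$ and $P^{l'}_K$, and put

$$\tilde v_K=\frac{v_K[\,\cdot+\lfloor Kz\rfloor]-g'_K}{g_K-g'_K}.$$

Up to translation, $a*\tilde v_K$ and $a*v_K$ have the same zero entries. Given $\tau_k\to0$, choose $K_k$ increasing fast enough along the subsequence. Then $(\tau_kK_k,\tilde v_{K_k})$ is admissible for $\nu$, and

$$(\tau_kK_k)^{1-d}N(\tilde v_{K_k},\tau_kK_kQ_\nu)\le\tau_k^{1-d}\mu(z+\tau_k\overline{Q_\nu})+o(1).$$

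Hence $\liminf_{\tau\to0}\tau^{1-d}\mu(z+\tau\overline{Q_\nu})\ge\varphi(\nu)$. By rectifiability and the Besicovitch differentiation theorem, for almost every $z$ this limit is the density of $\mu$ with respect to $\mathcal H^{d-1}\llcorner\partial^*E$. This proves (11).

The divergence theorem now gives

$$\int_Ep\cdot\nabla\eta=-\int_{\partial^*E}\eta\,p\cdot\nu_E\,d\mathcal H^{d-1}\le\int\eta\,d\mu,$$

which contradicts (10). □

For an $\mathbb R^r$-valued array $y$, let $\mu_n(y)=h^{d-1}\sum_i|y[i]|_0\,\delta_{hi}$. This is a measure on $\mathbb T$ of mass $S_n(y)$.

**Lemma 3.10.** *Let $v_n,y_n$ be arrays, and put $q_n=(a*v_n-y_n)/h$. Suppose that $\|v_n\|+S_n(y_n)+\|q_n\|$ is bounded. Then, along a subsequence, $v_n\to u\in\mathcal G$ in $L^1$, $q_n\rightharpoonup M\nabla u$ in $L^2$, and $\mu_n(y_n)$ converges weakly\* to a measure*

$$\mu\ge\varphi(\nu_u)\,\mathcal H^{d-1}\llcorner J_u. \tag{12}$$

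*Proof. Step 1: compactness.* Let $Z_n$ and $Z_n'$ be the unions of the cells whose sites lie within distance $\rho$ and $3\rho$, respectively, of the support of $y_n$. They consist of $O(h^{1-d})$ cells. So they have volume $O(h)$ and bounded perimeter.

Put $\gamma_n=(\Delta_kv_n/h)_{k\le d}$ outside $Z_n$, and $\gamma_n=0$ on $Z_n$. The first identity in (6) gives $\|\gamma_n\|\le C\|q_n\|$, so we may assume $\gamma_n\rightharpoonup\gamma$. Let $\tilde v_n$ be the multilinear interpolant of $v_n$ outside $Z'_n$, and zero on $Z_n'$. On a cell outside $Z_n'$, the derivative $\partial_k\tilde v_n$ is a convex combination of the values of $\gamma_{n,k}$ on the edges parallel to $e_k$. Its mean over the cell is their average. Testing against continuous functions shows that $\nabla\tilde v_n\rightharpoonup\gamma$. Also

$$\|\tilde v_n-v_n\|_{L^1}\le Ch\|\gamma_n\|+|Z'_n|^{1/2}\|v_n\|\to0.$$

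By Lemma 3.1, a subsequence of $v_n$ converges in $L^1$ to some $u\in\mathcal G$, and $\gamma=\nabla u$. Outside $Z_n'$, (6) gives $q_{n,j}=\sum_kc'_{jk}*\gamma_{n,k}$. Since $|Z_n'|\to0$, it follows that $q_n\rightharpoonup M\nabla u$. We may further assume that $\mu_n(y_n)\to\mu$ weakly* and $|q_n|\rightharpoonup\bar q$ in $L^2$.

*Step 2: removing the residual on one box.* Fix $p,\varepsilon,K$ as in Lemma 3.9. Given sequences $v$ and $y$, consider the linear system

$$(a_j*v')[i]=0\quad\text{for all }i\in KB\text{ and }j\text{ with }y_j[i]=0.$$

It involves finitely many values of $v'$, and only finitely many such systems exist. For each of them, the distance to the solution space is at most a constant times the residual. So there is a solution $v'$ with

$$\sum_i|v'[i]-v[i]|\le C_K\sum_{i\in KB}|(a*v-y)[i]|.$$

It satisfies $|(a*v')[i]|_0\le|y[i]|_0$ on $KB$.

For $s_1<s_2$, let $\theta(\tau)=(s_2-s_1)^{-1}\int_{s_1}^{s_2}\mathbf 1\{\tau>s\}\,ds$. Apply (8) to $v'$ and average over $s\in(s_1,s_2)$. Since $\theta$ is Lipschitz,

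$$\int\theta(v)\,p\cdot\nabla\eta_K\le\sum_{i\in KB}(\eta_K(i)+\varepsilon)|y[i]|_0+C'\sum_{i\in KB}|(a*v-y)[i]|. \tag{13}$$

The constant $C'$ depends on $K,p,s_1,s_2$, but not on $v,y$.

*Step 3: summing over boxes.* Extend all objects periodically to $\mathbb R^d$, and let $0\le\zeta\in C_c^\infty(\mathbb R^d)$. Apply (13) to $v_n[\cdot+Km]$ and $y_n[\cdot+Km]$. Multiply by $h^{d-1}\zeta(hKm)$ and sum over $m\in\mathbb Z^d$. The left side becomes $\int\theta(v_n)\,p\cdot\nabla\zeta_n$, where

$$\zeta_n(z)=\sum_m\zeta(hKm)\,\eta\Big(\frac z{hK}-m\Big).$$

We have $\zeta_n\to\zeta$ uniformly. The gradients $\nabla\zeta_n$ are uniformly bounded because $\sum_m\nabla\eta(\cdot-m)=0$, so they converge weakly* to $\nabla\zeta$. Moreover $\theta(v_n)\to\theta(u)$ locally in $L^1$, and each site lies in at most $6^d$ of the boxes $Km+KB$. Hence

$$\int\theta(u)\,p\cdot\nabla\zeta\le(1+6^d\varepsilon)\int\zeta\,d\mu+6^dC'\int\zeta\,\bar q\,dz.$$

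Equivalently, $-p\cdot D\theta(u)\le(1+6^d\varepsilon)\mu+6^dC'\bar q\,dz$ as measures.

Restrict this inequality to the set $\{z\in J_u:u^-\le s_1<s_2\le u^+\}$. This set is Lebesgue null, so the term containing $C'$ disappears. On this set we obtain

$$-p\cdot\nu_u\,\mathcal H^{d-1}\le(1+6^d\varepsilon)\mu.$$

Let $\varepsilon\to0$. Rational pairs $s_1<s_2$ cover $J_u$. By Lemma 3.8, $\varphi(\nu)$ is the supremum of $-p\cdot\nu$ over a countable set of permitted vectors $p$. This proves (12). □

The last lemma supplies the approximating arrays.

**Lemma 3.11.** *Let $u$ be piecewise smooth with edge set $\Sigma$. Put $\Phi=\int_\Sigma\varphi(\nu)\,d\mathcal H^{d-1}$, and let $\varepsilon,\delta>0$.*

(a) *There are $v_n,y_n$ with $v_n\to u$ and $(a*v_n-y_n)/h\to M\nabla u$ in $L^2$, and $\limsup S_n(y_n)\le\Phi+\varepsilon$.*

(b) *There are $v'_n$ with $\limsup\|v_n'-u\|\le\delta$ and $\limsup S_n(a*v'_n)\le\Phi+\varepsilon+C\delta^{-1}\|\nabla u\|_{L^1}$.*

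*Proof.* Apply Lemma 3.7 to the finitely many normals of $\Sigma$, with a small tolerance $\varepsilon'$ and a common $\omega$. Near almost every one of its points, $\Sigma$ is a hyperplane. We can therefore choose finitely many disjoint closed cubes $P_l$ such that:

- in a slightly larger cube, $\Sigma$ coincides with a hyperplane bisecting $P_l$ parallel to a face;
- the closure $\Sigma'$ of $\Sigma\setminus\bigcup_lP_l$ satisfies $\mathcal H^{d-1}(\Sigma')\le\varepsilon'/\omega$.

The restrictions of $u$ to the two halves of $P_l$ extend to Lipschitz functions $u_l^\pm$ on $P_l$. Let $w$ be the sequence of Lemma 3.7 for the half-space on the side of $u^+_l$, dilated by $1/h$. Define

$$v_n[i]=(1-w[i])\,u_l^-(hi)+w[i]\,u_l^+(hi)\quad\text{if }hi\in P_l. \tag{14}$$

Elsewhere put $v_n[i]=u(hi)$, with $u=0$ on $\Sigma$. These arrays are uniformly bounded, and they sample $u$ at distance greater than $\omega h$ from $\Sigma$. So $v_n\to u$ in $L^2$. We distinguish three types of sites.

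1. If $\operatorname{dist}(hi,\Sigma)>(\omega+\rho)h$, put $y_n[i]=0$. Taylor's formula gives $(a*v_n)[i]/h=M\nabla u(hi)+O(h)$.
2. If $i$ is not of type 1 and its stencil lies in some $h^{-1}P_l$, put $y_n[i]=(u_l^+-u_l^-)(hi)\,(a*w)[i]$. Then $(a*v_n-y_n)[i]=O(h)$ and $|y_n[i]|_0\le|(a*w)[i]|_0$.
3. At every other site put $y_n[i]=(a*v_n)[i]$. For these sites, $hi$ lies within distance $C\omega h$ of the polyhedral set $\Sigma'$. So there are at most $(C\varepsilon'+o(1))h^{1-d}$ of them.

Only $O(h^{1-d})$ sites have type 2 or 3. Hence $(a*v_n-y_n)/h\to M\nabla u$ in $L^2$. Lemma 3.7 gives

$$\limsup S_n(y_n)\le\Phi+\varepsilon'\mathcal H^{d-1}(\Sigma)+C\varepsilon',$$

which proves (a).

For (b), choose $s$ uniformly at random in $[0,\delta)$. Define $v'_n$ like $v_n$, after rounding $u$ and $u_l^\pm$ down to $s+\delta\mathbb Z$. The sequence $w$ is not rounded. Then $\limsup\|v_n'-u\|\le\delta$, uniformly in $s$.

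A site of type 1 is active with probability at most $(2\rho h|\nabla u(hi)|+O(h^2))/\delta$. At a site of type 2, both rounded functions are constant on the stencil except with probability $O(h/\delta)$. When they are constant, $(a*v_n')[i]$ is a multiple of $(a*w)[i]$. Sites of type 3 are counted as before. Thus the expectation of $S_n(a*v_n')$ satisfies the bound in (b). For each $n$, choose $s$ giving at most the expected value. □

*Proof of Theorem 3.6.* The first assertion is Lemma 3.8.

For part 1 we may assume $\alpha,\beta>0$, and pass to a subsequence along which $R_n(x_n)$ tends to a finite lower limit. Put $v_n=W^\top x_n$ and $y_n=x_n^{\rm hi}$. The high-pass part of $(I-WW^\top)x_n$ is $y_n-a*v_n$, so Lemma 3.10 applies. Along a further subsequence it gives $u\in\mathcal G$ and

$$\liminf S_n(x_n^{\rm hi})\ge\int_{J_u}\varphi(\nu_u)\,d\mathcal H^{d-1},\qquad\liminf\frac{\|(I-WW^\top)x_n\|}h\ge\|M\nabla u\|. \tag{15}$$

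This proves part 1, including the cases of infinite weights.

For part 2 we may assume $R(u)<\infty$. Given $v_n,y_n$, put $x_n=(a_0*v_n,y_n)$. Since $WW^\top$ is the orthogonal projection onto the range of $W$,

$$\|W^\top x_n-v_n\|^2+\|(I-WW^\top)x_n\|^2=\|x_n-Wv_n\|^2=\|a*v_n-y_n\|^2.$$

By a diagonal argument, it suffices to find, for each $\delta>0$, arrays with $\limsup\|v_n-u\|\le2\delta$, $\|a*v_n-y_n\|\to0$ and

$$\limsup\Big(\alpha_nS_n(y_n)+\frac{\beta_n}{2h^2}\|a*v_n-y_n\|^2\Big)\le R(u)+\delta.$$

- If $0<\alpha,\beta<\infty$, use Lemma 3.3 and Lemma 3.11(a).
- If $0<\alpha<\infty$ and $\beta=\infty$, then $\nabla u=0$. The approximations in Lemma 3.3 satisfy $\|\nabla u_k\|_{L^1}\to0$. Use Lemma 3.11(b) for large $k$, with $y_n=a*v_n'$.
- If $\alpha=0$, sample a step function on cubes that is close to $u$, and take $y_n=a*v_n$. Then $S_n(y_n)$ is bounded.
- If $\beta=0$, sample a mollification of $u$ and take $y_n=0$.
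- If $\alpha=\infty$ and $\beta>0$, then $u\in H^1$, and $u$ is constant if $\beta=\infty$. Again sample a mollification and take $y_n=0$.

This covers all cases. □

**Remark 3.** Lemmas 3.7–3.11 use only (A2) and the fact that $a_1,\dots,a_r$ have sum zero. Minimizing over $y_n$ therefore gives the same limit for the truncated quadratic energies

$$\sum_i\sum_G\min\Big\{\alpha_n\lambda_Gh^{d-1},\ \tfrac12\beta_nh^{d-2}|(a*v)_G[i]|^2\Big\}$$

of any such filter bank, tight or not.

### 3.3. Convergence of minimizers and of their supports

Let $Y$ be a Hilbert space and $A_n,A:L^2(\mathbb T)\to Y$ bounded operators. Assume that $A_n\to A$ and $A_n^*\to A^*$ strongly, and that $b_n\to b$ in $Y$. For example, $A$ may be a blur or the Radon transform on the unit square, and $A_n$ may be $A$ followed by averaging over shrinking detector cells. Define

$$H_n(x)=R_n(x)+\frac12\|A_nW^\top x-b_n\|_Y^2+\frac t2\|x\|^2,\qquad H(u)=R(u)+\frac12\|Au-b\|_Y^2+\frac t2\|u\|^2.$$

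**Theorem 3.12.** *In addition to these assumptions and those of Theorem 3.6, let $t>0$ and $H_n(x_n)-\inf H_n\to0$. Then $\inf H_n\to\min H$. Every subsequence has a further subsequence along which $W^\top x_n$ converges strongly in $L^2$ to a minimizer $u$ of $H$. If $0<\alpha<\infty$ and $\beta>0$, then along it*

$$\mu_n(x_n^{\rm hi})\to\varphi(\nu_u)\,\mathcal H^{d-1}\llcorner J_u\quad\text{weakly}^*. \tag{16}$$

*If also $\beta<\infty$, then $h^{-1}(I-WW^\top)x_n\to(0,-M\nabla u)$ strongly in $L^2$.*

*Proof.* Put $u_n=W^\top x_n$, so that $\|x_n\|^2=\|u_n\|^2+\|(I-WW^\top)x_n\|^2$. Comparison with $x=0$ shows that $u_n$ is bounded. Take a subsequence with $u_n\rightharpoonup u$. Then $A_nu_n\rightharpoonup Au$. The two parts of Theorem 3.6 give, for every $u'\in L^2$,

$$H(u)\le\liminf H_n(x_n)\le\limsup H_n(x_n)\le H(u').$$

Thus $u$ minimizes $H$, and $H_n(x_n)\to H(u)$. The argument applies within every subsequence, so $\inf H_n\to\min H$.

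Each term of $H_n$ satisfies its own lower bound; for the two terms of $R_n$ this is (15). Since the sum converges, so does each term. In particular $\|u_n\|\to\|u\|$, and the convergence is strong.

If $0<\alpha<\infty$ and $\beta>0$, every weak* limit of $\mu_n(x_n^{\rm hi})$ satisfies (12) and has the same mass as the right side of (12). This proves (16). If also $\beta<\infty$, the norm of $h^{-1}(I-WW^\top)x_n$ tends to $\|M\nabla u\|$, while its high-pass part converges weakly to $-M\nabla u$. The last assertion follows. □

## 4. Applications

### 4.1. The limit for standard frames

For the B-spline framelet of order $m$ with $L$ levels,

$$|\hat a_0(\xi)|^2=\prod_{k=1}^d\prod_{l=0}^{L-1}\cos^{2m}(2^{l-1}\xi_k),\qquad\text{so}\qquad|M\xi|^2=\frac{m(4^L-1)}{12}|\xi|^2.$$

The bulk term is therefore isotropic. To describe the edge cost, call $f:\mathbb Z\to\mathbb R$ a *profile* if it equals $0$ far to the left and $1$ far to the right.

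**Proposition 4.1.** *Assume (A1) and (A2), and write $|\nu|_1=\sum_k|\nu_k|$.*

1. *Consider the one-level tensor product of univariate filters $g_0,\dots,g_m$ satisfying (A1), with singleton groups. Give weight $\lambda_j$ to each channel that has $g_j$ in one coordinate and $g_0$ in the others. Then*
$$\varphi(\nu)=|\nu|_1\min_{f\text{ profile}}\sum_{j=1}^m\lambda_j\|g_j*f\|_0.$$
2. *For the $L$-level Haar frame, with singleton groups and weight $\lambda_l$ at level $l$,*
$$\varphi(\nu)=|\nu|_1\sum_{l=1}^L(2^l-1)\lambda_l.$$
3. *Suppose that the high-pass filters span the sequences of sum zero on a finite set $\Lambda\subset\mathbb Z^d$ and form one group of weight $\lambda$. Then*
$$\varphi(\nu)=\lambda\max_{m,m'\in\Lambda}(m-m')\cdot\nu.$$

*Proof.* In part 1, the sequence $v[i]=f[i_k]$ gives the upper bound for $\nu=e_k$. The triangle inequality gives it for all $\nu$.

For the lower bound, apply Lemma 3.5 with $e=e_k$, whenever $\nu_k\ne0$, and filter the admissible sequence by $g_0$ in the other coordinates. Along each chain supplied by the lemma, the result has a run of zeros and a run of ones, each at least as long as the filters. Extend it constantly beyond these runs. This gives $f$ or $1-f$ for a profile $f$, with no new nonzero coefficients. So on this chain, the channels that are high-pass only in coordinate $k$ cost at least the stated minimum. Different $k$ use different channels, and their costs add.

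In part 2 the same argument applies at each level. It remains to show that every profile has at least $2^l-1$ nonzero coefficients at level $l$, with equality for the step. Put $P=2^{l-1}$, and let $F(X)$ be the Laurent polynomial with coefficients $f[i]-f[i-1]$. Then $F(1)=1$. Up to a shift and a factor, the coefficients at level $l$ are those of

$$(1+X+\dots+X^{P-1})^2F(X).$$

This has double zeros at all $P$-th roots of unity other than $1$. Hence its coefficients in the $P$ residue classes modulo $P$ have the same nonzero sum and the same first moment. At most one class can therefore have a single nonzero term. So there are at least $2P-1$ terms, with equality for $F=1$.

In part 3, a site $i$ is active exactly when $v$ is nonconstant on $i-\Lambda$. Let $e=m-m'$ attain the maximum. The active sites of $\chi_\nu$ fill a half-open slab of width $e\cdot\nu$, which contains one point of each chain $i+\mathbb Ze$. This gives the upper bound. Each chain supplied by Lemma 3.5 contains consecutive points $i,i+e$ with different values, so $i+m$ is active. Different chains give different sites, which proves the lower bound. □

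**Remark 4.** The cheapest edge need not be a step. For the cubic B-spline framelet, $g_j$ has symbol proportional to $(1+X)^{4-j}(1-X)^j$. The step costs $4(\lambda_1+\lambda_2+\lambda_3+\lambda_4)$. The profile $(\dots,0,\tfrac12,1,\dots)$ costs $5\lambda_1+4\lambda_2+3\lambda_3+4\lambda_4$, which is smaller when $\lambda_3>\lambda_1$.

**Remark 5.** Let $\Lambda$ consist of the lattice points in a large ball centered at $0$. An orthonormal basis of $\mathbb R^\Lambda$ containing the positive constant vector, multiplied by $|\Lambda|^{-1/2}$, is a first-order frame. By symmetry, $M^\top M$ is a multiple of the identity. By part 3, after normalization $\varphi$ tends to the Euclidean norm as the radius grows. So the limits of balanced models approximate the isotropic functional (2) to any relative accuracy.

### 4.2. Image denoising

We now compare the three approaches at finite resolution. Let $d=2$, $A=I$ and $t=0$. In this subsection $|\cdot|$ is the unnormalized Euclidean norm of an array, and $\mathcal N(x)=\sum_i|x^{\rm hi}[i]|_0$. The data are $b[i]=f(hi)+\sigma\epsilon[i]$, where $\sigma>0$ is fixed and the $\epsilon[i]$ are independent standard Gaussians. We also write $f$ for the array of samples. Let $\hat u=W^\top\hat x$, where $\hat x$ is any measurable choice of global minimizer of

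$$\lambda\mathcal N(x)+\frac\kappa2|(I-WW^\top)x|^2+\frac12|W^\top x-b|^2. \tag{17}$$

Call $f$ *piecewise Lipschitz* if there are finitely many rectifiable curves in $\mathbb T$ such that $f$ is Lipschitz, with a common constant, on every disc that avoids them.

**Theorem 4.2.** *Fix a frame satisfying (A1) and (A2) and the weights $\lambda_G$. Put $\mathcal E_n=n^{-2}\,\mathbb E|\hat u-f|^2$. The following hold for large $n$, with constants $c,C$ that may also depend on $\sigma$.*

1. *(Balanced.) Let $\kappa=n$ and $\lambda=C_0\sigma^2\log n$, where $C_0$ is sufficiently large in terms of the frame and weights. For every piecewise Lipschitz $f$,*
$$\mathcal E_n\le C_f\,n^{-1}\log n.$$
*The constant $C_f$ depends on $f$ only through its Lipschitz constant and the number and length of its curves.*
2. *(Analysis.) Let $\kappa=\infty$ and $f(z)=\operatorname{dist}(z_1,\mathbb Z)$. For every $\lambda>0$, even if chosen from the data,*
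$$\mathcal E_n\ge c\,n^{-2/3}(\log n)^{-2}.$$
3. *(Synthesis.) Let $\kappa=0$. For every $f$ and $\lambda>0$, $\mathcal E_n\ge\sigma^2(1-C/n)$.*

The minimax rate is $n^{-1}$ already for Lipschitz images [20], so part 1 is optimal up to the logarithm. Its proof follows the model selection argument of [4].

*Proof. Part 1.* Define a Euclidean norm by $|x|_\kappa^2=|W^\top x|^2+\kappa|(I-WW^\top)x|^2$. For a set $S$ of sites, let $V_S$ be the space of arrays $x$ with $x^{\rm hi}=0$ outside $S$. Put

$$Z_S=\sup\{\langle\epsilon,W^\top x\rangle:x\in V_S,\ |x|_\kappa\le1\}.$$

This is a 1-Lipschitz function of $\epsilon$. Also $\mathbb EZ_S^2=\sum_l|W^\top x_l|^2$ for any $|\cdot|_\kappa$-orthonormal basis $(x_l)$ of $V_S$. Extending a basis of $V_\emptyset$ gives $\mathbb EZ_S^2\le\mathbb EZ_\emptyset^2+r|S|$. By the discrete Fourier transform and Lemma 3.4,

$$\mathbb EZ_\emptyset^2=\sum_\xi\frac{|\hat a_0(\xi)|^2}{1+(\kappa-1)(1-|\hat a_0(\xi)|^2)}\le Cn\log n,$$

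where $\xi$ runs over the $n^2$ grid frequencies. There are at most $n^{2k}$ sets of $k$ sites. Gaussian concentration and a union bound therefore give a random variable $X\ge0$ with $\mathbb EX\le C$ such that

$$Z_S^2\le C(n+|S|)\log n+X\quad\text{for all }S. \tag{18}$$

Obtain $\bar x$ from $Wf$ by deleting the high-pass coefficients at all sites with $hi$ farther than $2\rho h$ from the curves. Each deleted coefficient is $O(h)$, so $\mathcal N(\bar x)\le C_fn$ and $|\bar x-Wf|_\kappa^2\le C_fn$. Minimality of $\hat x$ gives

$$\tfrac12|\hat x-Wf|_\kappa^2+\lambda\mathcal N(\hat x)\le\tfrac12|\bar x-Wf|_\kappa^2+\lambda\mathcal N(\bar x)+\sigma\langle\epsilon,W^\top(\hat x-\bar x)\rangle. \tag{19}$$

Let $S$ be the union of the supports of $\hat x^{\rm hi}$ and $\bar x^{\rm hi}$. The last term in (19) is at most

$$\sigma Z_S|\hat x-\bar x|_\kappa\le2\sigma^2Z_S^2+\tfrac14|\hat x-Wf|_\kappa^2+\tfrac14|\bar x-Wf|_\kappa^2.$$

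Insert (18) and $|S|\le C(\mathcal N(\hat x)+\mathcal N(\bar x))$. For large $C_0$, the term containing $\mathcal N(\hat x)$ is absorbed on the left of (19). Taking expectations gives $\mathbb E|\hat u-f|^2\le C_fn\log n$.

*Part 2.* Let $k(v)$ be the number of active sites of an array $v$. By (A2), the arrays whose active sites lie in $S$ form a space of dimension at most $r|S|+1$. Gaussian concentration and the same union bound show that, with probability at least $1/2$,

$$|\epsilon|\ge n/2\qquad\text{and}\qquad|\langle\epsilon,v\rangle|\le C\sqrt{(k(v)+1)\log n}\;|v|\quad\text{for all }v. \tag{20}$$

We work on this event, which does not depend on $\lambda$.

Changing the single pixel $\hat u[i]$ to $b[i]$ raises the penalty by at most $C\lambda$. Hence $|\hat u[i]-b[i]|^2\le2C\lambda$. If $\lambda\le c_0\sigma^2$ with $c_0$ small, then $|\hat u-b|\le\sigma n/4$. So $|\hat u-f|\ge\sigma n/4$, which is more than required.

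Now let $\lambda>c_0\sigma^2$. We may assume $|\hat u-f|^2\le n^{4/3}$. Round $f$ down to multiples of $n^{-1/3}$ to obtain $\bar u$. Then $|\bar u-f|^2\le n^{4/3}$ and $k(\bar u)\le Cn^{4/3}$. Compare $W\hat u$ with $W\bar u$ in (17), divide by $\lambda$, and use (20):

$$k(\hat u)\le Cn^{4/3}+Cn^{2/3}\sqrt{(k(\hat u)+n^{4/3})\log n}.$$

Thus $k(\hat u)\le Cn^{4/3}\log n$. By (7), at least half of the lines in direction $e_1$ contain at most $J=Cn^{1/3}\log n$ jumps of $\hat u$.

On half of such a line, $f$ is linear with slope $1/n$. Approximating it by a constant on $s$ consecutive points costs at least $(s^3-s)/(12n^2)$ in squared error. By convexity, the line contributes at least $cn/J^2$. Therefore $|\hat u-f|^2\ge cn^{4/3}(\log n)^{-2}$.

*Part 3.* The low-pass coefficients are unpenalized. Hence $P(\hat u-b)=0$, where $P$ is the orthogonal projection onto the range of $x^{\rm lo}\mapsto W^\top(x^{\rm lo},0)$. It follows that $\mathbb E|\hat u-f|^2\ge\sigma^2\operatorname{rank}P$. The nonzero trigonometric polynomial $\hat a_0$ vanishes at no more than $Cn$ grid frequencies, so $\operatorname{rank}P\ge n^2-Cn$. □

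## 5. Conclusions and perspectives

For every fixed first-order tight frame, the critically scaled $\ell_0$ balanced model is a discretization of an anisotropic Mumford–Shah model. The balance parameter weights the smoothness between edges, and the support of the coefficients plays the role of the edge set. The analysis model forces the limit to be piecewise constant, and the synthesis regularizer vanishes in the limit. In two-dimensional denoising, this difference appears as a polynomial gap in the error rates.

Theorems 3.12 and 4.2 concern global minimization, whereas the algorithms of [3] are only known to reach local minimizers. It remains open when a warm start brings them close to the global minimum. Our analysis also leaves out frames that violate (A2), such as those whose high-pass filters all have several vanishing moments, and transforms whose number of levels grows with the resolution.
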